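# Implicit Bias of Nonlinear Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin maximization biases linear group convolutional networks (G-CNNs) towards predictors of low Fourier rank. We study whether this bias survives a ReLU, and whether it explains generalization, for networks of any depth and any number of channels over a group of order $N$. On Gaussian inputs it does both. A network with normalized margin $\gamma$ is close to a function of Fourier rank $O(\gamma^{-2})$ and generalizes from $\widetilde O(\gamma^{-2})$ samples, where earlier norm-based bounds require order $N\gamma^{-2}$. At constant margin, $\operatorname{polylog}N$ samples suffice for every centered Lipschitz image of a Gaussian. On general inputs the bias can be reversed. We construct tasks, labeled by a single Fourier coefficient, that the max-margin linear G-CNN learns from $\operatorname{polylog}N$ samples. Given $N^{0.99}$ samples, every max-margin ReLU G-CNN puts exactly zero weight on that coefficient and does no better than chance. It achieves a larger margin by memorization, which is possible because its filters can store a locally decodable code.

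## 1. Introduction

An overparameterized network can fit its training set in many ways, and training selects among them. For homogeneous networks under the exponential loss, the selection is governed by the margin: once gradient flow has fit the data, its limit directions are stationary points of a margin maximization problem (Lyu & Li, 2020). That problem is posed in parameter space, so its meaning for the learned function depends on the architecture.

For equivariant architectures (Cohen & Welling, 2016), the meaning is known when the activation is linear. Extending Gunasekar et al. (2018), Lawrence et al. (2022) showed that an $L$-layer linear G-CNN is regularized by the $2/L$-Schatten norm of the Fourier transform of its predictor, which favors low rank. They saw a similar pattern in experiments with ReLU networks, including on Gaussian inputs. They left open whether a nonlinear theorem holds and what the bias implies for generalization.

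**Our Contributions:** We answer both questions for large-margin networks. The answers depend on the input distribution, although the linear theory does not.

**Theorem 1 (main result; informal).** *Consider ReLU G-CNNs of fixed depth, with full-width filters and any number of channels, over a group of order $N$.*

1. *Let the group and labels be arbitrary and the inputs Gaussian. Any network that fits $\widetilde O(\gamma^{-2})$ samples with normalized margin $\gamma$ has small test error. On most inputs it agrees with a classifier of Fourier rank $O(\gamma^{-2})$. For constant $\gamma$, bounded rank and $\operatorname{polylog}N$ sample complexity extend to all centered Lipschitz images of Gaussians.*
2. *For many groups, including cyclic groups of order $2\bmod 4$, there is a task of Fourier rank one that the max-margin linear G-CNN learns from $\operatorname{polylog}N$ samples, and on which every max-margin ReLU G-CNN trained on $N^{0.99}$ samples has test error at least $1/2$.*

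The first part applies to any trained network through the margin it attains. The second concerns global maximizers of the margin in wide networks. We do not prove that gradient descent reaches a global maximizer.

**New Technical Ingredients:** In the linear case, generalization follows from the noncommutative Khintchine inequality, applied in Fourier space. A ReLU mixes the irreducible representations, so this argument is unavailable. We prove a nonlinear version for random inputs by inserting a filter one spectral band at a time. Each new band acts as noise that smooths the activation, and we use a potential that is stable under such smoothing. For the second part, we show that a ReLU G-CNN can run the local decoder of a Reed–Muller code. A channel-doubling argument then shows that any weight on the true signal strictly lowers the margin.

Section 2 discusses earlier work, and Sections 3 and 4 set up the model. Section 5 states the results and outlines the proofs. Section 6 discusses limitations. Complete proofs are in Appendix A.

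## 2. Related Work

The linear theory was extended to small filters and multiple channels by Jagadeesan et al. (2022). For nonlinear CNNs, Wen & Jacot (2024) find a frequency bottleneck as the depth tends to infinity. He et al. (2026) prove that Fourier features emerge on the specific task of group composition. Our positive results hold at every depth and for arbitrary labels, and they bound the test error.

The closest generalization bounds are those of Golowich et al. (2018), Vardi et al. (2022), Behboodi et al. (2022) and Behboodi & Cesa (2024). They scale with the Euclidean norm of the input, and for our class on Gaussian data they give at best $\sqrt{N/n}$ with $n$ samples. Behboodi & Cesa show that their bound is tight for some distribution, and report no gain from working in the frequency domain. Yang & Zhu (2025) suggest that assumptions on the data might yield a gain depending on the group size. Theorem 5.1 gains the whole factor $\sqrt N$, up to logarithms. Li et al. (2021) and Wang & Wu (2023) obtain large gains for particular tasks and small filters. Our filters have $N$ free parameters each.

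Briët et al. (2012) used locally decodable codes to disprove cotype inequalities for tensor products, and Bandeira et al. (2024) relate such codes to tensor Khintchine inequalities. The idea that codes obstruct inequalities of this kind comes from that literature. The codes we use are known (Yekhanin, 2012; Efremenko, 2012). We adapt them to arbitrary groups and determine their effect on the max-margin network. Dirksen et al. (2026) study memorization by invariant CNNs in terms of network size, whereas our concern is the norm.

## 3. Notation

Throughout, $G$ is a finite group of order $N\ge2$, the sample size is $n\ge2$, and $\sigma(t)=\max(t,0)$ acts entrywise. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|^{(S)}_p$ for the Frobenius, operator and Schatten norms. The letters $c,C$ denote positive constants, which are absolute unless subscripted. In group notation, $C_m$ is the cyclic group of order $m$. With independent uniform signs $\epsilon_i$ and i.i.d. inputs $x_i$, the Rademacher complexity of a class $\mathcal F$ is
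$$\mathfrak R_n(\mathcal F)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\epsilon_if(x_i).$$
The test error of $f$ is $\Pr(yf(x)\le0)$.

## 4. Background in Group Fourier Analysis and Margins

For $x,w\in\mathbb R^G$, cross-correlation is $(x\star w)(g)=\sum_vx(gv)w(v)$. The operators $T_w:x\mapsto x\star w$ form the algebra $\mathcal A$ of all real matrices that commute with left translations.

For a unitary irreducible representation (irrep) $\rho$ of dimension $d_\rho$, let $\widehat x(\rho)=\sum_gx(g)\rho(g)$. Let $\widehat x$ be the block-diagonal matrix that contains each $\widehat x(\rho)$ exactly $d_\rho$ times. Then
$$\|\widehat x\|_F^2=N\|x\|^2,\qquad \widehat{x\star w}=\widehat x\,\widehat w^\dagger,\qquad \operatorname{rank}T_w=\sum_\rho d_\rho\operatorname{rank}\widehat w(\rho),$$
and $T_w$ has the same singular values as $\widehat w$. We call $\operatorname{rank}T_w$ the *Fourier rank* of $w$. A *Fourier projection* is an orthogonal projection in $\mathcal A$. For abelian groups, a Fourier projection of rank $k$ keeps $k$ frequencies.

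A *convolutional layer* is a block matrix with blocks in $\mathcal A$, one block for each pair of channels. Suppose $W$ is a layer with one input channel. Then the spectral projections of $W^TW$ are Fourier projections, and
$$\|Wx\|\le\|W\|_F\,|x|_*,\qquad\text{where } |x|_*:=\|\widehat x\|_{\rm op}/\sqrt N.\tag{1}$$

For $L\ge2$, let $\mathcal F_L$ be the class of networks
$$f(x)=\big\langle a,\sigma(W_{L-1}\cdots\sigma(W_1x))\big\rangle,\qquad x\in\mathbb R^G,\quad \|a\|\le1,\quad\|W_j\|_F\le1,$$
where the $W_j$ are convolutional layers with any numbers of hidden channels. This is the architecture of Lawrence et al. (2022), with ReLUs and channels added. A *linear* G-CNN omits $\sigma$.

The *margin* of $f$ is $\min_iy_if(x_i)$. Its supremum $\gamma^*$ over $\mathcal F_L$ is attained (Lemma A.6), and we call any maximizer a *max-margin network*. Since $\|T_w\|_F=\sqrt N\|w\|$, homogeneity and the AM–GM inequality relate this to the usual problem
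$$\min\|\Theta\|^2\quad\text{s.t.}\quad y_if_\Theta(x_i)\ge1\ \ \forall i,$$
where $\Theta$ collects the filters and $a$. When $\gamma^*>0$ and there are enough channels, its solutions are the max-margin networks, up to rescaling of layers.

We use the standard margin bound, obtained from Theorem 3.3 of Mohri et al. (2018) with a ramp loss. For fixed $\gamma>0$, with probability at least $1-\delta$, every $f\in\mathcal F$ with margin at least $\gamma$ satisfies
$$\Pr\big(yf(x)\le\gamma/2\big)\le\frac{4\,\mathfrak R_n(\mathcal F)}{\gamma}+\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{2}$$

## 5. Main Results

### 5.1 Regular Inputs

Call the input law $\mu$ *$\kappa$-regular* if $\mu\le\kappa\nu$, where $\nu$ has mean zero and is the image of a standard Gaussian, of any dimension, under a $1$-Lipschitz map. Call it *$\kappa$-Gaussian* if one can take $\nu=\mathcal N(0,I_N)$. The factor $\kappa$ allows conditioning, for example on a gap between the classes. The law $\nu$ is isoperimetric in the sense of Bubeck & Sellke (2021), and need not have any symmetry.

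**Theorem 5.1 (Generalization).** *For every finite group and every depth,*
$$\mathfrak R_n(\mathcal F_L)\le C_\kappa\sqrt{\frac{L\log N}{n}}+C_\kappa\cdot\begin{cases}\dfrac{\log(nN)}{\sqrt n}&\text{if $\mu$ is $\kappa$-Gaussian,}\\[2ex]\sqrt{\dfrac{\log\log(nN)}{\log n}}&\text{if $\mu$ is $\kappa$-regular.}\end{cases}$$

By (2), $\widetilde O(L/\gamma^2)$ samples suffice in the Gaussian case. In the regular case, $\operatorname{polylog}N$ samples suffice at any fixed depth, margin and error. For fixed depth the Gaussian bound is optimal up to its logarithm, since one pooled neuron with either sign already gives $c/\sqrt n$.

The proof has three steps.

1. The peeling argument of Golowich et al. (2018) reduces the problem to bounding $\sup_W\|\sum_i\epsilon_i\sigma(Wx_i)\|$ over a single filter.
2. We split $W$ into spectral bands. A band with singular values near $s$ has rank $O(s^{-2})$, and equivariance means that it has only $O(s^{-2})$ parameters. Its fluctuations have size $s$, so a union bound over the band loses only a logarithm.
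3. To use this we must freeze the bands already inserted. For Gaussian inputs they are independent of the new band. For regular inputs we first delete a few bands of small total mass, which leaves gaps wide enough for a union bound over the frozen values.

**Theorem 5.2 (Low Fourier rank).** *For every $f\in\mathcal F_L$ and $0<\alpha\le1/2$, there are a Fourier projection $P$ and a $1$-Lipschitz function $h$ with*
$$\mathbb E_\mu|f(x)-h(Px)|\le C_\kappa\alpha.$$
*One can take $\operatorname{rank}P\le\alpha^{-2}$ if $\mu$ is $\kappa$-Gaussian, and $\operatorname{rank}P\le\alpha^{-3/\alpha^2}$ if $\mu$ is $\kappa$-regular.*

This approximation is informative only when $|f|$ is not small on fresh inputs, which Theorem 5.1 and (2) guarantee. Taking $\alpha$ to be a small multiple of $\gamma$, the signs of $f(x)$, $h(Px)$ and $y$ agree on most inputs. This is part 1 of Theorem 1.

Conversely, targets of low Fourier rank have a cost that does not depend on $N$.

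**Proposition 5.3.**

*(a) For $\beta\ne0$, the function $x\mapsto2^{1-L}\sqrt N\,\langle\beta,x\rangle/\|\widehat\beta\|^{(S)}_{2/L}$ belongs to $\mathcal F_L$.*

*(b) Let $P$ be a Fourier projection of rank $k$, and let $F(x)=\sum_j\alpha_j\sigma(\langle v_j,x\rangle)$, with unit vectors $v_j$ in the range of $P$ and $\sum_j|\alpha_j|\le1$. For $0<\delta\le1$, some $f\in\mathcal F_2$ satisfies $|(5/\delta)^{k/2}f(x)-F(x)|\le\delta\|Px\|$ for all $x$.*

Part (a), Theorem 5.1 and (2) show that the regularizer of the linear theory bounds the test error of the nonlinear network.

**Corollary 5.4.** *Let $\|\beta\|=1$, let $x$ be standard Gaussian conditioned on $|\langle\beta,x\rangle|\ge1$, and let $y=\operatorname{sign}\langle\beta,x\rangle$. With probability at least $1-\delta$, every max-margin network in $\mathcal F_L$ has test error at most*
$$C_L\,\frac{\|\widehat\beta\|^{(S)}_{2/L}}{\sqrt N}\cdot\frac{\log(nN)}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

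If $\beta$ has Fourier rank $k$, then $\|\widehat\beta\|^{(S)}_1\le\sqrt{kN}$, so a two-layer network needs $\widetilde O(k)$ samples. In particular, if $\beta$ is invariant under a subgroup $K$, then $k\le[G:K]$. The number of samples is then, up to logarithms, at most the dimension of the space of $K$-invariant linear predictors, although the network is never told $K$.

**Remark.** Theorems 5.1 and 5.2 use equivariance only in the first layer, so the later layers may be fully connected. Small filters and average pooling are covered as subclasses.

### 5.2 Arbitrary Inputs

For linear G-CNNs, the condition $|x|_*\le1$ alone gives Rademacher complexity $O(\sqrt{\log N/n})$. For fully connected networks, adding ReLUs changes the corresponding Euclidean bound only by a factor $O(\sqrt L)$ (Golowich et al., 2018). This suggests that regularity could be dropped from Theorem 5.1. The next theorem shows that it cannot, and that the max-margin network itself fails.

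**Theorem 5.5 (The bias can be reversed).** *Fix $L\ge2$ and $0<\alpha<1$. Let $G=H\times C_2$ have order $N$, let $\chi$ be the sign character of $C_2$, and put $\mathbf s=\chi/\sqrt N$. In each case below, for large $N$, there are $\eta>0$ and a distribution on $(x,y)$ with $|x|_*\le1$ and $\langle\mathbf s,x\rangle=\eta y$.*

| Case | $H$ | $n_0$ | Lower bound on $2^L\eta$ |
|---|---|---|---|
| (i) | has a subgroup of index at most $8$ that is a product of at most two cyclic groups | $N^{1-\alpha}$ | $(\log N)^{-C_\alpha}$ |
| (ii) | any finite group | $N^{c/(\log\log N)^2}$ | $(\log N)^{-C}$ |
| (iii) | $C_6^{\,k}$ | $\exp\big(c\frac{(\log\log N)^2}{\log\log\log N}\big)$ | $c$ |

*For each $n\le n_0$, the following hold with probability $1-o(1)$ as $N\to\infty$.*

*(a) Every max-margin linear G-CNN of depth $L$ has test error at most $C\eta^{-1}\sqrt{\log N/n}$.*

*(b) Every max-margin network in $\mathcal F_L$ has margin at least $2\eta$, satisfies $W_1\mathbf s=0$, and has test error at least $1/2$.*

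*(c) The first layer of every such network satisfies $\|W_1-W_1P\|_F>\eta$ for all Fourier projections $P$ of rank at most $cn\eta^2/\log N-L$.*

Case (i) includes ordinary cyclic CNNs of order $2\bmod4$ and dihedral groups of order $4\bmod8$. There a predictor of Fourier rank one classifies perfectly, yet at $n=n_0$ the learned first layer has rank at least $N^{1-\alpha-o(1)}$. Case (iii) shows that even the slower rate in Theorem 5.1 fails without regularity.

The proof again has three steps.

1. Each input is the signal $\eta y\mathbf s$ plus a sparse pattern that is independent of $y$. The pattern lists the queries of a local decoder.
2. Convolution with a filter that holds a codeword sums the queried symbols, and a few ReLUs reduce this sum modulo a prime. The network can therefore memorize the sample with margin $2\eta$.
3. A network that uses the signal can be compared with one that has twice as many channels and ignores it. The comparison shows that the first network is not optimal.

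## 6. Discussion

On regular inputs, large-margin ReLU G-CNNs keep the low-rank Fourier bias of linear G-CNNs, and their sample complexity is polylogarithmic in the group size. On some inputs with bounded Fourier coefficients, the same networks discard a perfect rank-one predictor in favor of memorization. A nonlinear theory of this bias must therefore involve the data distribution. Several questions remain.

- **Dynamics:** Chizat & Bach (2020) show, under convergence assumptions, that wide two-layer networks maximize the margin globally. We do not know whether gradient descent finds the memorizing solutions of Theorem 5.5 in polynomial time.
- **Rates for regular inputs:** Our sample bound at constant error is $(\log N)^{O(1/\gamma^2)}$. We do not know whether a polynomial dependence on $1/\gamma$ is possible.
- **Constant margin in the worst case:** Case (iii) gives a superpolylogarithmic lower bound, while the general upper bound is linear in $N$. Better constant-query codes in the sense of Definition A.7 would narrow this gap.

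## A. Proofs

### A.1 Regular Inputs

Unless stated otherwise, the $x_i$ in this subsection are i.i.d. with law $\nu$. We use three standard facts (Boucheron et al., 2013).

- *Gaussian concentration.* A $1$-Lipschitz function of $(x_1,\dots,x_n)$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- *The Gaussian Poincaré inequality.* Such a function has variance at most $1$. In particular, $\mathbb E\|Vx\|^2\le\|V\|_F^2$ for every matrix $V$.
- *Bounded differences.* If flipping $\epsilon_i$ changes $Z$ by at most $2b_i$, then $\mathbb E_\epsilon e^{\lambda(Z-\mathbb E_\epsilon Z)}\le e^{\lambda^2\sum b_i^2/2}$.

Put $\ell=\log(nN)$ and $\mathcal A_k=\{W\in\mathcal A:\|W\|_F\le1,\ \operatorname{rank}W\le k\}$.

**Lemma A.1 (Low-rank convolutions are few).** *For $0<\delta\le1/2$, every subset of $\mathcal A_k$ contains a $\delta$-net in Frobenius norm of size at most $(N/\delta)^{Ck}$. The same holds for subsets of $\mathcal A_k\times\mathcal A_r$, with exponent $C(k+r)$.*

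*Proof.* The ranks $r_\rho$ of the blocks $\widehat w(\rho)$ satisfy $\sum d_\rho r_\rho\le k$, so there are at most $(N+1)^k$ choices for them. Given the ranks, the singular value decomposition writes $\widehat w(\rho)$ as a product of a $d_\rho\times r_\rho$ matrix and an $r_\rho\times d_\rho$ matrix, with entries of modulus at most $1$. There are at most $2k$ entries in total. Rounding each to accuracy $c\delta/N^2$ changes $\widehat w$ by at most $\delta/4$. This covers $\mathcal A_k$, and by taking products it covers $\mathcal A_k\times\mathcal A_r$. Choose a point of the subset from each cell that meets it. ∎

**Lemma A.2.** *Let $K^2=\max_\rho\max_{\|v\|=1}N^{-1}\sum_i\|\widehat x_i(\rho)v\|^2$. Then $\sum_i\|Wx_i\|^2\le K^2\|W\|_F^2$ for all $W\in\mathcal A$, and $\mathbb EK^2\le C(n+\log N)$. The same bound for a single input gives $\mathbb E|x|_*^2\le C\log N$.*

*Proof.* The first claim follows from $\|T_wx\|^2=N^{-1}\sum_\rho d_\rho\|\widehat x(\rho)\widehat w(\rho)^\dagger\|_F^2$.

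Fix $\rho$ and $v$. The linear map $x\mapsto\widehat x(\rho)v/\sqrt N$ has Frobenius norm $1$, and operator norm at most $d_\rho^{-1/2}$ by Plancherel's identity. Hence $(N^{-1}\sum_i\|\widehat x_i(\rho)v\|^2)^{1/2}$ exceeds $\sqrt n+t$ with probability at most $e^{-d_\rho t^2/2}$. The unit sphere of $\mathbb C^{d_\rho}$ has a $1/2$-net of size $25^{d_\rho}$. For $t\ge4$ we obtain
$$\Pr\big(K>2(\sqrt n+t)\big)\le\sum_\rho25^{d_\rho}e^{-d_\rho t^2/2}\le Ne^{-t^2/4}.$$
Integrating proves the claim. ∎

**Lemma A.3 (Peeling).** *Let $Z_k=\sup_{W\in\mathcal A_k}\|\sum_i\epsilon_i\sigma(Wx_i)\|$. For any fixed inputs,*
$$\mathbb E_\epsilon\sup_{f\in\mathcal F_L:\ \operatorname{rank}W_1\le k}\ \sum_i\epsilon_if(x_i)\le\mathbb E_\epsilon Z_k+\Big(2L\sum_i|x_i|_*^2\Big)^{1/2}.$$

*Proof.* Lemma 1 of Golowich et al. (2018) states that, for any class of vector-valued functions $h$ and any $\lambda>0$,
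$$\mathbb E_\epsilon\sup_{h,\ \|W\|_F\le1}e^{\lambda\|\sum_i\epsilon_i\sigma(Wh(x_i))\|}\le2\,\mathbb E_\epsilon\sup_he^{\lambda\|\sum_i\epsilon_ih(x_i)\|}.$$
Optimize over $a$ and apply this to the layers $L-1,\dots,2$. If $W^{(c)}$ are the channels of $W_1$, homogeneity gives $\|\sum_i\epsilon_i\sigma(W_1x_i)\|^2\le\sum_c\|W^{(c)}\|_F^2Z_k^2\le Z_k^2$. By Jensen's inequality, the left side of the lemma is at most $\lambda^{-1}\log(2^L\mathbb E_\epsilon e^{\lambda Z_k})$.

By (1), flipping $\epsilon_i$ changes $Z_k$ by at most $2|x_i|_*$. The bound is therefore at most $\mathbb E_\epsilon Z_k+L/\lambda+\frac\lambda2\sum_i|x_i|_*^2$. Optimize over $\lambda$. ∎

We now define the potential. For $\zeta\in\mathbb R^n$ and $z=(z_1,\dots,z_n)\in(\mathbb R^G)^n$, let
$$\psi(\zeta)=\sup_{b\in\mathbb R}\Big|\sum_i\epsilon_i\big(\sigma(\zeta_i+b)-\sigma(b)\big)\Big|,\qquad\Psi(z)=\Big(\sum_{g\in G}\psi\big(z_1(g),\dots,z_n(g)\big)^2\Big)^{1/2}.$$
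Then $\Psi$ is $\sqrt n$-Lipschitz, $\Psi(0)=0$, and $\Psi(z)\ge\|\sum_i\epsilon_i\sigma(z_i)\|$. We write $WX=(Wx_1,\dots,Wx_n)$.

**Lemma A.4 (Adding noise).** *Fix the signs, $z$, and a matrix $V$. With probability at least $1-e^{-t^2/2}$,*
$$\Psi(z+VX)\le\Psi(z)+\Big(4\sqrt n+\Big|\sum_i\epsilon_i\Big|\Big)\|V\|_F+t\sqrt n\,\|V\|_{\rm op}.$$

*Proof.* Fix $g$ and put $\zeta_i=z_i(g)$. The variables $\xi_i=(Vx_i)(g)$ are i.i.d. copies of a variable $\xi$. Let $s_g^2=\mathbb E\xi^2$ and $Y_i(b)=\epsilon_i(\sigma(\zeta_i+\xi_i+b)-\sigma(\zeta_i+b))$. The sum that defines $\psi((\zeta_i+\xi_i)_i)$ equals
$$\mathbb E_\xi\sum_i\epsilon_i\big(\sigma(\zeta_i+\xi+b)-\sigma(\xi+b)\big)+\Big(\sum_i\epsilon_i\Big)\mathbb E_\xi\big(\sigma(\xi+b)-\sigma(b)\big)+\sum_i\big(Y_i(b)-\mathbb EY_i(b)\big).$$
In absolute value, the first term is at most $\psi(\zeta)$ and the second is at most $|\sum\epsilon_i|s_g$.

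By symmetrization, the supremum over $b$ of the absolute value of the third term has $L^2$ norm at most twice that of
$$\sup_b\Big|\sum_i\epsilon_i'Y_i(b)\Big|\le\int_0^1\sup_b\Big|\sum_i\epsilon_i'\epsilon_i\xi_i\,\mathbf 1[\zeta_i+\theta\xi_i+b>0]\Big|\,d\theta,$$
where the $\epsilon_i'$ are fresh signs. For fixed $\theta$ and $(\xi_i)$, the index sets selected by the indicator are nested in $b$. Doob's inequality therefore bounds the $L^2(\epsilon')$ norm of the integrand by $2(\sum\xi_i^2)^{1/2}$. So the third term contributes at most $4\sqrt n\,s_g$.

We have $\sum_gs_g^2\le\|V\|_F^2$. Minkowski's inequality over $g$ now bounds $\mathbb E\Psi(z+VX)$ by the first two terms in the statement. The function $X\mapsto\Psi(z+VX)$ is $\sqrt n\|V\|_{\rm op}$-Lipschitz, so concentration gives the result. ∎

**Lemma A.5 (Inserting a band).** *With probability at least $1-(nN)^{-2}$, all $U,V\in\mathcal A_N$ satisfy*
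$$\Psi((U+V)X)\le\Psi(UX)+C\|V\|_{\rm op}\sqrt{n\ell D}+C,\tag{3}$$
*with $D=\operatorname{rank}V+n\operatorname{rank}U$. If $\nu=\mathcal N(0,I_N)$, then with the same probability (3) holds with $D=\operatorname{rank}V+\operatorname{rank}U$ for all pairs such that $UV^T=0$.*

*Proof.* Outside an event of probability $3(nN)^{-8}$, we have $|\sum\epsilon_i|\le4\sqrt{n\ell}$ and $\max_i\|x_i\|\le5nN$. The case $V=0$ is trivial, so fix ranks $k\ge0$ for $U$ and $r\ge1$ for $V$. Put $\delta=(nN)^{-10}$.

In the general case, take a $\delta$-net of $\mathcal A_k\times\mathcal A_r$. For each pair $(U',V')$ in it, take a $\delta$-net of the ball of radius $5nN$ in the range of $U'$, which has dimension at most $k$. Apply Lemma A.4 to $V'$ and to every $z$ whose $n$ entries lie in this second net. By Lemma A.1, there are at most $e^{C\ell D}$ applications.

In the Gaussian case, take a $\delta$-net inside the set of pairs with $UV^T=0$. For a pair in this net, $U'X$ and $V'X$ are independent. Apply Lemma A.4 conditionally, with $z=U'X$. Again there are at most $e^{C\ell D}$ applications.

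In both cases take $t=C'\sqrt{\ell D}$, with $C'$ large enough that all applications succeed except with probability $(nN)^{-10}$. Since $\|V'\|_F\le\sqrt r\|V'\|_{\rm op}$, each increment is at most $C\|V'\|_{\rm op}\sqrt{n\ell D}$.

Given $(U,V)$, pass to the nearest net pair, and in the general case choose $z_i$ nearest to $U'x_i$. The resulting errors in $\Psi$ and in the increment total at most $C(nN)^2\delta\le C$. A union bound over $k$ and $r$ completes the proof. ∎

**Proof of Theorem 5.1.** First suppose $\mu=\nu$. By Lemmas A.2 and A.3, it suffices to bound $\mathbb EZ_N$. Since $\mathbb EZ_N^2\le n^2N$, the failure event of Lemma A.5 contributes at most $1$ to this expectation. Assume that (3) holds, and fix $W\in\mathcal A_N$. The eigenvalues $\lambda$ of $W^TW$ sum to at most $1$.

*Gaussian case.* Let $j_0=\lceil\log_2N\rceil$. For $0\le j\le j_0$, let $P_j$ be the spectral projection onto the eigenvalues $\lambda>2^{-j}$, and let $P_{j_0+1}=I$. Note that $P_0=0$. For $1\le j\le j_0+1$, apply (3) with $U=WP_{j-1}$ and $V=W(P_j-P_{j-1})$. Here $UV^T=0$, $\|V\|_{\rm op}^2\le2^{1-j}$ and $D\le\operatorname{rank}P_j$. Moreover,
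$$\sum_{j=1}^{j_0+1}2^{1-j}\operatorname{rank}P_j\le1+\sum_\lambda\ \sum_{j:\,2^{-j}<\lambda}2^{1-j}\le1+4\sum_\lambda\lambda\le5.$$
Summing (3) and using Cauchy–Schwarz gives $\Psi(WX)\le C\sqrt{n\ell(j_0+1)}+C(j_0+1)\le C\ell\sqrt n$. Hence $\mathbb EZ_N\le C\ell\sqrt n$.

*Regular case.* We use a spectral version of Bernstein's method of big and small blocks. Put $R=\ell^4$ and $b=\lfloor\log n/\log R\rfloor$. If $b\le1$, then $\log\ell/\log n\ge1/8$, and the claim follows from $Z_N\le\sqrt nK$ and Lemma A.2. So assume $b\ge2$. Then $n\ge\ell^8$ and $b\le\ell$.

For $j\ge0$, let band $j$ consist of the eigenvalues in $(R^{-j-1},R^{-j}]$. For some residue class modulo $b$, the bands in that class have total mass at most $1/b$. Let $W^\circ$ be $W$ composed with their spectral projection. By Lemma A.2,
$$\Big\|\sum_i\epsilon_i\sigma(Wx_i)\Big\|\le\Psi((W-W^\circ)X)+\sum_i\|W^\circ x_i\|\le\Psi((W-W^\circ)X)+K\sqrt{n/b}.$$

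The other bands form runs of at most $b-1$ consecutive indices. Merge all runs whose first index $j$ has $R^j\ge N$. At most $C\ell$ runs remain, and we insert them in increasing order of $j$.

Let $V$ be the part of $W$ on the run that starts at $j$, and let $U$ be the part on all earlier runs. Then $\|V\|_{\rm op}^2\le R^{-j}$ and $\operatorname{rank}V\le R^{j+b-1}$. Either $j=0$ and $U=0$, or band $j-1$ was deleted. In both cases $\operatorname{rank}U\le R^{j-1}$. Therefore
$$\|V\|_{\rm op}^2D\le R^{b-1}+n/R\le2n/R.$$
Summing (3) gives $\Psi((W-W^\circ)X)\le C\ell(n\ell^{-3/2}+1)\le Cn/\sqrt b$. Since $n\ge\log N$, we have $\mathbb EK\le C\sqrt n$. Thus $\mathbb EZ_N\le Cn/\sqrt b\le Cn\sqrt{\log\ell/\log n}$.

*From $\nu$ to $\mu$.* Draw $m=\lceil2\kappa n\rceil$ points from $\nu$, and accept each with probability $\kappa^{-1}\,d\mu/d\nu$. Given which points are accepted, those points are i.i.d. with law $\mu$. By a Chernoff bound, at least $n$ are accepted with probability at least $1/3$. The quantity $\mathbb E_\epsilon\sup_f\sum_i\epsilon_if(x_i)$ is nonnegative, and by Jensen's inequality it does not increase when points are removed. So $n\mathfrak R_n$ under $\mu$ is at most $3m\mathfrak R_m$ under $\nu$. ∎

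**Proof of Theorem 5.2.** It suffices to treat $\mu=\nu$. Write $f(x)=\varphi(Wx)$, where $W=W_1$ and $\varphi$ is $1$-Lipschitz.

In the Gaussian case we use the conditional Poincaré argument of Zahm et al. (2020). Let $P$ project onto the eigenvalues of $W^TW$ above $\alpha^2$, so that $\operatorname{rank}P\le\alpha^{-2}$. Let $h(Px)=\mathbb E[f(x)\mid Px]$. Given $Px$, the function $f$ is $\alpha$-Lipschitz in the independent Gaussian $(I-P)x$. Hence $\mathbb E(f(x)-h(Px))^2\le\alpha^2$.

In the regular case, form bands as above with $R=\alpha^{-3}$. Some band $j\le\alpha^{-2}$ has mass at most $\alpha^2$, and deleting it from $W$ changes $f$ by at most $\alpha$ in $L^1$. Let $P$ project onto the earlier bands, so that $k=\operatorname{rank}P\le R^j$. Let $U=WP$, and let $V$ be the part of $W$ on the later bands. With $x'$ an independent copy of $x$, define
$$h(Px)=\mathbb E_{x'}\varphi(Ux+Vx'),\qquad\Gamma(z,x)=\varphi(z+Vx)-\mathbb E_{x'}\varphi(z+Vx').$$
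We must show that $\mathbb E|\Gamma(Ux,x)|\le C\alpha$.

The function $\Gamma$ is $2$-Lipschitz in $z$. For fixed $z$, it is centered and $R^{-(j+1)/2}$-Lipschitz in $x$. The ball of radius $1/\alpha$ in the range of $U$ has an $\alpha$-net of size at most $(3/\alpha^2)^k$. By concentration, the expected supremum of $|\Gamma(\cdot,x)|$ over this ball is at most
$$2\alpha+CR^{-(j+1)/2}\sqrt{(k+1)\log(1/\alpha)}\le C\alpha.$$
The point $Ux$ lies outside the ball with probability at most $\alpha^2$, and $|\Gamma(z,x)|\le\|Vx\|+1$ always. By Cauchy–Schwarz, that event contributes at most $2\alpha$. ∎

**Proof of Proposition 5.3.** (a) Let $T_\beta=OB$ be the polar decomposition, whose factors lie in $\mathcal A$, and let $\omega=\|B^{1/L}\|_F$. Take every $W_j=B^{1/L}/\omega$. Take $a$ to be $\sqrt N$ times the row of $OB^{1/L}/\omega$ indexed by the identity element. All rows of a matrix in $\mathcal A$ have the same norm, so $\|a\|=1$. The linear network computes $\sqrt N\langle\beta,x\rangle/\omega^L$, and $\omega^L=\|\widehat\beta\|^{(S)}_{2/L}$.

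To insert ReLUs, carry each hidden vector $z$ as the pair $(\sigma(z),\sigma(-z))$. This multiplies the first and last norms by $\sqrt2$ and the others by $2$, for a total factor of $2^{L-1}$.

(b) The class $\mathcal F_2$ is symmetric and convex: to form $\sum\alpha_jf_j$, stack the channels, scale both layers of $f_j$ by $\sqrt{|\alpha_j|}$, and put the sign in the last layer. So it suffices to treat one unit vector $v$.

Write $g\cdot v$ for its left translates, so that $(x\star v)(g)=\langle g\cdot v,x\rangle$. They lie in the unit sphere of the range of $P$, which is covered by $(5/\delta)^k$ balls of radius $\delta/2$. By pigeonholing and translating, the set $S=\{g:\|g\cdot v-v\|\le\delta\}$ has size at least $(\delta/5)^kN$. Take $W_1=T_v/\sqrt N$ and $a=(\delta/5)^{k/2}\sqrt N\,\mathbf 1_S/|S|$. Both have norm at most $1$. Then $(5/\delta)^{k/2}f(x)$ is the average of $\sigma(\langle g\cdot v,x\rangle)$ over $g\in S$, and each term is within $\delta\|Px\|$ of $\sigma(\langle v,x\rangle)$. ∎

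### A.2 Arbitrary Inputs

**Lemma A.6.** *On any finite sample, the supremum $\gamma^*$ is attained.*

*Proof.* Consider a hidden layer followed by a layer with $c'$ channels. Multiply the incoming and outgoing weights of each of its channels $c$ by $\sqrt{\lambda_c}$, where $\lambda_c\ge0$. The next preactivations on the sample and the squared norms of the two affected layers are linear in $(\lambda_c)$. By Carathéodory's theorem for cones, all of them can be preserved with at most $nNc'+2$ nonzero $\lambda_c$. Working from the last hidden layer to the first bounds every width in terms of $n,N,L$. Compactness finishes the proof. ∎

**Definition A.7.** Let $p$ be prime. An *$(m,q,p)$-code* on a group $H$ consists of sequences $T_1,\dots,T_m\in H^q$ and a set $A\subseteq H$ with $|A|\ge\frac34|H|$, with the following property. For every $I\subseteq[m]$ there is $\phi:H\to\mathbb F_p$ such that, for all $g\in A$ and $j\in[m]$,
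$$\sum_{t\in T_j}\phi(gt)\ne0\iff j\in I.$$

A code on a subgroup gives a code on $H$, by copying $\phi$ and $A$ to every left coset. A code on a quotient gives one by lifting. So a code on any *section* of $H$, meaning a quotient of a subgroup, gives a code on $H$.

**Lemma A.8 (Codes).** *In the three cases of Theorem 5.5, for large $N$, the group $H$ has an $(m,q,p)$-code with:*

- *(i) $m\ge N^{1-\alpha/2}$ and $p,q\le(\log N)^{C_\alpha}$;*
- *(ii) $m\ge N^{c/(\log\log N)^2}$ and $p,q\le(\log N)^C$;*
- *(iii) $m\ge\exp(c(\log\log N)^2/\log\log\log N)$, $q=6$ and $p=7$.*

*Proof.* **Vector spaces.** Let $\mathbb F$ be a field of order $q$ and characteristic $p$, and let $k\ge2$. Choose $S\subseteq\mathbb F$ of size $\lceil q/k\rceil$. Index the code by $v\in\{1\}\times S^{k-1}$, and put $T_v=(tv)_{t\in\mathbb F}$.

Since $(k-1)(|S|-1)\le q-1$, interpolation followed by homogenization gives a homogeneous polynomial $\Phi$ of degree $q-1$ with $\Phi(v)=-\mathbf 1[v\in I]$. The sum $\sum_{t\in\mathbb F}t^j$ is $0$ for $0\le j<q-1$, and is $-1$ for $j=q-1$. The coefficient of $t^{q-1}$ in $\Phi(z+tv)$ is $\Phi(v)$. Therefore
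$$\sum_{t\in\mathbb F}\Phi(z+tv)=\mathbf 1[v\in I]\qquad\text{for all }z\in\mathbb F^k.$$
Composing $\Phi$ with an $\mathbb F_p$-linear map $\mathbb F\to\mathbb F_p$ that sends $1$ to $1$ gives a $(\lceil q/k\rceil^{k-1},q,p)$-code on $\mathbb F^k$.

**Products of cyclic groups.** Let $B=C_{m_1}\times\dots\times C_{m_d}$ have order at most $N$, and let $\Lambda=\lceil\log_2N\rceil$. Fix an integer $e\ge2$ and a prime $p\in[\Lambda^e,2\Lambda^e]$. Put $M=8p\Lambda\le\Lambda^{e+2}$. Let $k_j=\max(\lfloor\log_Mm_j\rfloor-1,0)$ and $k=\sum k_j\le\Lambda$.

Represent $C_{m_j}$ by the integers in $[0,m_j)$. Let $\pi:B\to\mathbb F_p^k$ record the lowest $k_j$ base-$M$ digits of coordinate $j$, modulo $p$. Let $\iota:\mathbb F_p^k\to B$ write a vector into those positions, using digits in $\{0,\dots,p-1\}$.

Let $A$ consist of the $g$ for which all recorded digits are at most $M-p$, and $g_j<M^{k_j}\lfloor m_j/M^{k_j}\rfloor$ for every $j$. Its complement has density at most $kp/M+k/M\le1/4$. For $g\in A$, adding $\iota(z)$ causes no carry and no wraparound, so $\pi(g+\iota(z))=\pi(g)+z$.

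If $k\ge2$, the sequences $\iota(T_v)$ and the functions $\phi\circ\pi$ therefore form an $(m,p,p)$-code on $B$. Since $M^k\ge|B|M^{-2d}$,
$$m\ge\Lambda^{(e-1)(k-1)}\ge\big(|B|M^{-2d-1}\big)^{(e-1)/(e+2)}.\tag{4}$$

**Case (i).** Apply (4) with $d\le2$, $|B|\ge N/16$, and $e$ large in terms of $\alpha$.

**Case (ii).** Sabatini (2021) proves that every finite group $H$ of order at least $3$ has an abelian section of order at least $|H|^{1/(32\log\log|H|)}$. Let $B$ be such a section, with invariant factors $1<m_1\mid\dots\mid m_d$, and take $e=2$. If $d\le\frac14\log_M|B|$, then (4) gives $m\ge(|B|^{1/2}/M)^{1/4}$, which suffices.

Otherwise $d\ge c\Lambda/\log^2\Lambda$ and $m_1<M^4$. Then $B$ contains $C_{p'}^{\,d}$ for a prime $p'<M^4$. Let $q=(p')^u$ be the least power of $p'$ that is at least $\Lambda^2$. Then $q\le M^4\Lambda^2$ and $u\le3\log_2\Lambda$. The group $B$ contains $\mathbb F_q^k$ with $k=\lfloor d/u\rfloor\le\Lambda$. The first construction gives $m\ge\Lambda^{k-1}\ge2^{d/6}$, as required.

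**Case (iii).** We use a matching vector code, as in Efremenko (2012). Grolmusz (2000) constructs $m\ge\exp(c\log^2k/\log\log k)$ subsets of $[k]$ whose sizes are divisible by $6$ and whose pairwise intersections have sizes not divisible by $6$. Let $v_j\in C_6^k$ be their indicator vectors, and put $T_j=(tv_j)_{t=0}^5$. The element $3$ has order $6$ in $\mathbb F_7^\times$. So $\phi(g)=\sum_{i\in I}3^{\langle v_i,g\rangle}$ satisfies
$$\sum_{t=0}^5\phi(g+tv_j)=6\cdot3^{\langle v_j,g\rangle}\,\mathbf 1[j\in I]$$
for every $g$. ∎

**The distribution.** Put $r=\lceil2\log_2N\rceil$ in cases (i) and (ii), and $r=1$ in case (iii). Fix $r$ disjoint pools of $\lfloor m/r\rfloor$ indices each, and put
$$Q=rq,\qquad\eta=\frac{2^{-L}}{72\,pQ^2}.$$
To draw an example, choose one index uniformly and independently from each pool. Let $T\in H^Q$ be the concatenation of the corresponding sequences. Draw an independent uniform sign $y$, and set
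$$x=u+\eta y\mathbf s,\qquad u=\frac{\sqrt N}{2Q}\sum_{t\in T}\big(\mathbf 1_{(t,1)}+\mathbf 1_{(t,-1)}\big).$$

The vector $u$ is nonnegative, is invariant under $C_2$, and has sum $\sqrt N$. So $|u|_*=1$ and $\widehat u(\chi)=0$. The transform of $\mathbf s$ equals $\sqrt N$ at $\chi$ and vanishes elsewhere. Hence $|x|_*\le1$ and $\langle\mathbf s,x\rangle=\eta y$. Let $\mathbf o=\mathbf 1/\sqrt N$ be the constant unit vector, and note that $\langle\mathbf o,x\rangle=1$.

Call an index *private* if exactly one training example uses it. In cases (i) and (ii), we have $n_0\le\min(N,\lfloor m/r\rfloor/2)$, after decreasing $c$ if necessary. Some example then lacks a private index with probability at most $n2^{-r}\le1/N$. In case (iii), we may take $n_0\le m^{1/3}$, and this probability is at most $n^2/m=o(1)$.

**Lemma A.9 (Memorization).** *If every training example has a private index, then $\gamma^*\ge2\eta$.*

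*Proof.* Let $I$ contain one private index from each example with $y_i=-1$. Take $\phi$ from Definition A.7, represent its values in $\{0,\dots,p-1\}$, and put $w=\phi/p$. For example $i$, with sequence $T^{(i)}$, let
$$S_i(g)=\sum_{t\in T^{(i)}}w(gt)\in[0,Q].$$
For $g\in A$, this is an integer if $y_i=1$, and is at distance at least $1/p$ from $\mathbb Z$ if $y_i=-1$. Define
$$\Delta(t)=\max\big(1-2p\operatorname{dist}(t,\mathbb Z),\,-1\big).$$
Then $\Delta(S_i(g))=y_i$ on $A$, and $|\Delta|\le1$ everywhere. Hence $y_i\,\mathbb E_{g\in H}\Delta(S_i(g))\ge1/2$.

The slope of $\Delta$ changes by a total of $8p$ per period, and $1=\sigma(t+1)-\sigma(t)$ for $t\ge0$. So on $[0,Q]$ we can write $\Delta(t)=\sum_j\alpha_j\sigma(t-b_j)$, with $|b_j|\le Q$ and $\sum_j|\alpha_j|\le9pQ$.

Extend $w$ to $G$ so that it is invariant under $C_2$, and put $w_j=(w-b_j/Q)/(2N)$. Its entries are at most $1/N$ in absolute value, so $\|T_{w_j}\|_F\le1$. Also $\mathbf s\star w_j=0$, and
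$$(x_i\star w_j)(g,\pm1)=\frac{S_i(g^{-1})-b_j}{2Q\sqrt N}.$$
It follows that
$$\langle\mathbf o,\sigma(x_i\star w_j)\rangle=\frac{1}{2Q}\,\mathbb E_{g\in H}\,\sigma(S_i(g)-b_j).$$
Since $\mathcal F_2$ is symmetric and convex, it contains a function $f_0$ with $f_0(x_i)=\mathbb E_g\Delta(S_i(g))/(18pQ^2)$. Its margin is at least $1/(36pQ^2)$.

The last layer $a$ of $f_0$ is constant on each channel, so $\mathbf oa^T$ is a convolutional layer. For $L\ge3$, let $W_2$ have the two channels $\pm\mathbf oa^T/\sqrt2$. Let each later layer apply $\mathbf o\mathbf o^T/\sqrt2$ to each channel, and take $(\mathbf o,-\mathbf o)/\sqrt2$ as the last layer. This network lies in $\mathcal F_L$ and computes $2^{-(L-1)/2}f_0$. ∎

**Lemma A.10 (Using the signal lowers the margin).** *Suppose $\gamma^*\ge2\eta$. Every $f\in\mathcal F_L$ has margin at most $\gamma^*\sqrt{1-\|W_1\mathbf s\|^2/2}$.*

*Proof.* Put $\theta=\|W_1\mathbf s\|$. Let $\tau$ denote translation by the generator of $C_2$, acting on any number of channels. Write $f(x)=\langle a,h(x)\rangle$, so that $h(\tau x)=\tau h(x)$. Split $a=a^++a^-$ with $\tau a^\pm=\pm a^\pm$.

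Consider an input $x=u+\eta y\mathbf s$. Since $h(u)$ is $\tau$-invariant,
$$|\langle a^-,h(x)\rangle|=|\langle a^-,h(x)-h(u)\rangle|\le\|a^-\|\,\eta\theta.\tag{5}$$
Since $\tau(u+\eta\mathbf s)=u-\eta\mathbf s$, we also have $\langle a^+,h(x)\rangle=\langle a^+,h(u+\eta\mathbf s)\rangle$. We now compute this last quantity with a G-CNN whose first layer has smaller norm.

Let $J$ move the $C_2$ coordinate into the channel index. For $g\in H$, $e,e'\in C_2$ and a channel $c$, set
$$(Jv)\big((g,e'),(c,e)\big)=v\big((g,e),c\big)/\sqrt2.$$
Then $J^TJ=I$ and $\tau J=J$, and $J$ commutes with $\sigma$ and with translations by $H$. With $E=(I+\tau)/2$, define
$$W_1'=JW_1(E+\eta\,\mathbf s\mathbf o^T),\qquad W_j'=JW_jJ^T\ \ (j\ge2),\qquad a'=Ja^+.$$
Each $W_j'$ commutes with translations by $H$ and satisfies $\tau W_j'=W_j'=W_j'\tau$. So each is a convolutional layer over $G$. Because $(E+\eta\mathbf s\mathbf o^T)x=u+\eta\mathbf s$, the new network computes $\langle a^+,h(x)\rangle$ on every training input.

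We have $\|a'\|=\|a^+\|$, and $\|W_j'\|_F\le1$ for $j\ge2$. The range of $W_1E$ is $\tau$-invariant pointwise, so it is orthogonal to $W_1\mathbf s$. Also $E\mathbf s=0$, so $\|W_1E\|_F^2\le1-\theta^2$. Therefore
$$\|W_1'\|_F^2=\|W_1E\|_F^2+\eta^2\theta^2\le1-(1-\eta^2)\theta^2.$$
By homogeneity, the new network has margin at most $\gamma^*\|a^+\|\,\|W_1'\|_F$. By (5) and Cauchy–Schwarz, the margin of $f$ is at most
$$\gamma^*\|a^+\|\sqrt{1-(1-\eta^2)\theta^2}+\|a^-\|\eta\theta\le\sqrt{(\gamma^*)^2-\theta^2\big((\gamma^*)^2(1-\eta^2)-\eta^2\big)}.$$
Since $\eta\le1/2$ and $\eta\le\gamma^*/2$, the factor multiplying $\theta^2$ is at least $(\gamma^*)^2/2$. ∎

**Proof of Theorem 5.5.** (a) The linear network with $W_j=\mathbf s\mathbf s^T$ and $a=\mathbf s$ has margin $\eta$. By (1), every linear G-CNN $f$ with the same norm constraints satisfies $\sum_i\epsilon_if(x_i)\le|\sum_i\epsilon_ix_i|_*$. The noncommutative Khintchine inequality (Tropp, 2015, Theorem 4.1.1) gives
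$$\mathbb E\Big\|\sum_i\epsilon_iB_i\Big\|_{\rm op}\le\Big(2\log(2N)\sum_i\|B_i\|_{\rm op}^2\Big)^{1/2}$$
for $N\times N$ matrices $B_i$. So the linear class has Rademacher complexity at most $\sqrt{2\log(2N)/n}$. Apply (2) with $\gamma=\eta$ and $\delta=1/N$.

(b) With probability $1-o(1)$, every example has a private index, and then $\gamma^*\ge2\eta$ by Lemma A.9. Lemma A.10 forces $W_1\mathbf s=0$ in every max-margin network. Thus $f(u+\eta y\mathbf s)=f(u)$. On a fresh example, $y$ is uniform and independent of $u$, so the test error is at least $1/2$.

(c) Let $k=\lfloor cn\eta^2/\log N\rfloor-L$. If $k\le0$, only $P=0$ can occur, and $\|W_1\|_F\ge\gamma^*>\eta$ by (1). So assume $k\ge1$.

Condition on $u_1,\dots,u_n$. The labels remain independent uniform signs, so we may use them as the $\epsilon_i$ in Lemma A.3, with inputs $u_i$. For fixed $W\in\mathcal A_k$, the variable $\|\sum_iy_i\sigma(Wu_i)\|$ has mean at most $\sqrt n$ and has bounded differences with $b_i=1$. It is also $n$-Lipschitz in $W$. Lemma A.1 with $\delta=1/n$, together with $n\le N$, gives $\mathbb EZ_k\le C\sqrt{nk\log N}$.

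By Lemma A.3 and bounded differences, with probability at least $1-1/N$, every $f'\in\mathcal F_L$ whose first layer has rank at most $k$ satisfies
$$\sum_iy_if'(u_i)\le C\sqrt{n(k+L)\log N}<n\eta,\tag{6}$$
provided $c$ is small enough.

Suppose a max-margin network $f$ had $\|W_1-W_1P\|_F\le\eta$ with $\operatorname{rank}P\le k$. Let $f'$ be obtained by replacing $W_1$ with $W_1P$. By (b), $y_if(u_i)\ge2\eta$ for every $i$. By (1), $y_if'(u_i)\ge\eta$ for every $i$. This contradicts (6). ∎
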